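# Approximating the plant location bound of a multi-echelon network without its cost matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Gendron and Semet showed that the strongest of three linear programming (LP) bounds for a multi-echelon location–distribution problem comes from a simple plant location problem (SPLP), whose cost matrix can be quadratically larger than the network. We ask whether this bound can be obtained without forming the matrix. We give a randomized algorithm that, with high probability, finds primal and dual solutions with relative gap at most $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ shortest-path passes over the network. This takes $\tilde O(m/\varepsilon^2)$ time on a directed network of size $m$ with nonnegative costs and any number of echelons, without metric assumptions. For algorithms that access the costs only through such passes, we show that $\Omega(\varepsilon^{-2})$ passes are necessary, and that deterministic algorithms need linearly many. We also show that, under the strong exponential time hypothesis, the exact bound cannot be computed in time $O(m^{2-\alpha})$ for any $\alpha>0$, even with two echelons.

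*Keywords:* Multi-echelon location; Simple plant location problem; LP relaxation; Shortest paths; Randomized algorithms

## 1. Introduction

In the distribution system studied by Gendron and Semet [1], goods travel from depots to customers through satellites. These authors compare an arc-based model $M_{\rm arc}$ with a path-based model $M_{\rm path}$. When the numbers of vehicles and batches may be fractional, the satellites can be eliminated, which leaves a simple plant location problem (SPLP), denoted $M_{\rm splp}$. The optimal values of the three linear programming (LP) relaxations satisfy

$$Z(LP(M_{\rm splp}))\ \ge\ Z(LP(M_{\rm path}))\ \ge\ Z(LP(M_{\rm arc})).$$

We call the first value the *plant location bound*. It equals the optimal value of $M_{\rm splp}$ on 27 of the 32 instances tested in [1].

Eliminating the satellites has a price. The SPLP has one variable for each connected depot–customer pair, so a network with $m$ nodes and arcs can yield $\Omega(m^2)$ variables, each with a cost defined by a cheapest path. By contrast, a single shortest-path pass over the network assigns all customers to a given set of depots. This suggests a question: *how many passes over the network does the plant location bound require?*

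For relative accuracy $\varepsilon$, the answer is $\varepsilon^{-2}$, up to logarithmic factors. We give a randomized algorithm that uses this many passes and, with high probability, returns feasible primal and dual solutions with relative gap at most $\varepsilon$. Its running time is $\tilde O(m/\varepsilon^2)$, where $\tilde O$ hides factors polylogarithmic in the instance size and $1/\varepsilon$. We prove a matching lower bound for all algorithms that access the costs only through passes. In that model, randomization is essential. Approximation is essential in any model, assuming the strong exponential time hypothesis (SETH).

The closest earlier result is due to Young [3], who approximates the SPLP relaxation in time $\tilde O(N/\varepsilon^2)$, where $N$ is the number of connected pairs and their costs are given. Up to logarithmic factors, we replace $N$ by the size of any network that generates these costs. Other approximation schemes for this LP also use the full matrix. Chudak and Eleutério [4] improve the dependence on $\varepsilon$ at the expense of the dependence on size, and Hajiaghayi et al. [5] remove a logarithmic factor in the metric case. For sparse undirected graphs, Thorup [6,7] finds integer solutions within constant factors in nearly linear time. These guarantees rely on the metric structure, which is absent here, since two-echelon networks include set covering. Diakonikolas and Kornowski [11] determine the deterministic complexity of packing and covering LPs in terms of ordinary matrix–vector products. A pass returns minima rather than sums, so their model is different from ours.

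Cohen [8] showed how to estimate sums over neighborhoods by shortest-path computations. Such sketches have been used in greedy maximization [9] and in facility location [10]. They cost about $\varepsilon^{-2}$ passes for one estimate with relative error $\varepsilon$, and an iterative LP method that needs accurate estimates would pay this at every iteration. Our algorithm solves the whole LP for about the price of one such estimate.

Its starting point is the coupling of two randomized multiplicative updates, due to Grigoriadis and Khachiyan [12] and to Koufogiannakis and Young [13]. They sample one row and one column at a time. To use few passes, we must treat all depots and customers together, and the updates can then be unbounded. The main new step is to cap the customer prices in two ways that bound the updates, and to show that the primal solution recovers the dual value lost by capping. One cap adapts a sampling schedule from parallel and local set covering algorithms [14,15].

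Section 2 defines passes and normalizes the costs. Sections 3 and 4 develop the subroutines, which Section 5 assembles into the algorithm. Lower bounds are proved in Section 6, and Section 7 collects the results.

## 2. Notation and definitions

The network has three types of nodes:

- $D$: the depots, with fixed costs $f_i\ge0$;
- $S$: the satellites;
- $L$: the customers, with volumes $v_l>0$.

The nodes of $D\cup S$ are joined by arbitrary directed arcs, each with a cost $a_{ij}\ge0$ per unit of volume. We write $\operatorname{dist}$ for the resulting shortest-path distance. An arc from satellite $j$ to customer $l$ has cost $b_{jl}\ge0$. The cost of serving $l$ from $i$ is

$$C_{il}=\min_j\{v_l\operatorname{dist}(i,j)+b_{jl}\}\in[0,\infty]. \tag{1}$$

The model of [1] is the two-echelon case with, in the notation used there, $a_{ij}=d_i/P+e_{ij}/R$ and $b_{jl}=c_{jl}+n_lg_j/Q$. We assume that every customer can be served. Let $m$ be the number of nodes and arcs, and let $n=|D|+|L|$.

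The plant location bound is

$$Z=\min\Big\{\sum_i f_iY_i+\sum_{i,l}C_{il}X_{il}\ :\ \sum_iX_{il}=1\ \ \forall l,\quad 0\le X_{il}\le Y_i\le1\ \ \forall i,l\Big\}, \tag{2}$$

where $X_{il}=0$ if $C_{il}=\infty$. For prices $p\in\mathbb R_+^L$, define

$$G_i(p)=\sum_{l\in L}(p_l-C_{il})^+ .$$

The dual of (2), in the condensed form of Erlenkotter [2], is

$$Z=\max\Big\{\sum_l p_l\ :\ G_i(p)\le f_i\ \ \forall i,\quad p\ge0\Big\}. \tag{3}$$

Each $G_i$ is convex and nondecreasing, and $G_i(0)=0$. In particular, $G_i(p/\kappa)\le G_i(p)/\kappa$ for $\kappa\ge1$.

**Definition 1.** A *forward pass* takes a set $O\subseteq D$. For every customer $l$, it returns $C_l(O)=\min_{i\in O}C_{il}$ and, if this value is finite, a depot attaining it. A *backward pass* takes bids $r\in\mathbb R_+^L$. For every depot $i$, it returns a customer $l$ with $C_{il}<r_l$, or reports that there is none.

Our algorithm accesses $C$ only through passes, so it applies to any nonnegative cost matrix. Running times count elementary operations on real numbers, including logarithms and uniform random draws.

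**Proposition 2.** *For the costs (1), a pass takes $O(m\log m)$ time.*

**Proof.** For a forward pass, one run of Dijkstra's algorithm gives $\operatorname{dist}(O,j)$ and a nearest depot of $O$ for every $j$. Then $C_l(O)=\min_j\{v_l\operatorname{dist}(O,j)+b_{jl}\}$.

For a backward pass, let $\lambda_j=\min_l(b_{jl}-r_l)/v_l$. Some customer satisfies $C_{il}<r_l$ exactly when $\min_j\{\operatorname{dist}(i,j)+\lambda_j\}<0$. Run Dijkstra's algorithm on the reversed arcs with initial labels $\lambda_j$, and let each label carry the customer that produced it. $\square$

We now fix $\varepsilon\in(0,1]$ and set

$$\delta=\frac{\varepsilon}{50},\quad K=\Big\lceil\log_2\frac1\delta\Big\rceil+48,\quad \eta=\frac{\delta}{K+2},\quad \gamma=\Big(\frac\delta n\Big)^3,\quad T=\Big\lceil\frac{\ln(1/\gamma)}{\eta^2}\Big\rceil .$$

These values, and that of $n$, are kept if depots are deleted. The *gap* of a pair of feasible solutions to (2) and (3) is the difference between their values. An instance is *normalized* if $1\le Z\le n$ and $\delta/n\le f_i\le2n$ for all $i$.

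**Proposition 3.** *With $O(\log n)$ passes and $\tilde O(n)$ operations, we can either solve (2) and (3), or construct a normalized instance with the following property. If its bound is $Z'$, any pair with gap at most $42\delta Z'$ yields a pair with gap at most $\varepsilon Z$ for the original instance.*

**Proof.** Let $\kappa=\max_l\min_i\max\{f_i,C_{il}\}$ and $D_\theta=\{i:f_i\le\theta\}$. Then $\kappa$ is the minimum of $\max\{\theta,\max_lC_l(D_\theta)\}$ over the fixed costs $\theta$. The first term increases with $\theta$ and the second does not, so binary search finds $\kappa$.

Opening $D_\kappa$ gives a solution of cost at most $n\kappa$. Conversely, any feasible solution costs at least $\sum_i(f_i+C_{il})X_{il}$ for each $l$. Hence $\kappa\le Z\le n\kappa$. If $\kappa=0$, we are done, with $p=0$. Otherwise, divide all costs by $\kappa$.

Delete the depots with $f_i>2n$. Every customer retains a depot with $f_i\le1$ and $C_{il}\le1$, so the remaining dual constraints imply $p_l\le2$. They therefore imply the deleted constraints, and (3) is unchanged.

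Finally, raise each fixed cost below $\delta/n$ to $\delta/n$. The new bound satisfies $Z\le Z'\le\min\{Z+\delta,n\}$. Restoring the fixed costs does not increase the cost of a primal solution. In a dual solution, replace each $p_l$ by $(p_l-\delta/n)^+$. This makes $G_i$ zero at every modified depot and loses at most $\delta$. The resulting gap is at most $42\delta(Z+\delta)+\delta\le44\delta Z\le\varepsilon Z$. $\square$

Throughout Sections 3–5, the instance is normalized.

## 3. Sampling the cost matrix

We use Poisson samples truncated at $K$. Part (c) of the next proposition holds even when the truncation discards most of the sample.

**Proposition 4.** *Let $N$ be a Poisson variable with mean $\mu$, and let $\pi=\Pr(N<K)$. Then:*

- (a) $\mu\pi\le\mathbb E\min\{N,K\}\le\mu$;
- (b) *if $\mu\le32$, then* $\pi\ge1-\delta/2$;
- (c) $\mathbb E\min\{N,K\}\ge\mu\pi+1-(1+\delta)\pi$.

**Proof.** Since $k\Pr(N=k)=\mu\Pr(N=k-1)$, we have

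$$\mathbb E\min\{N,K\}=\mu\pi+K\Pr(N>K). \tag{4}$$

Together with $\mathbb EN=\mu$, this gives (a). For (b), Markov's inequality applied to $2^N$ gives $1-\pi\le2^{-K}e^\mu\le2^{-48}e^{32}\delta<\delta/2$.

If $\mu\le32$, then $(1+\delta)\pi\ge1$, and (c) follows from (a). If $\mu>32$, then

$$\Pr(N=K)=\frac{K+1}{\mu}\Pr(N=K+1)\le(K-1)\Pr(N>K).$$

Thus $K\Pr(N>K)\ge1-\pi$, and (c) follows from (4). $\square$

We say that a task can be done *cheaply* if, for every constant $c$, it can be done with $\tilde O(1)$ passes and $\tilde O(n)$ further operations, with error probability at most $(\delta/n)^c$. A *token* is a copy of a depot $i$, and its cost for customer $l$ is $C_{il}$.

**Proposition 5.** *The following tasks can be done cheaply.*

- (a) *Given at most $K$ tokens per depot, find $K$ cheapest tokens for each customer, or all its tokens of finite cost if there are fewer.*
- (b) *Given at most $K$ bids per customer, find $\min\{N_i,K\}$ for each depot $i$, where $N_i$ is the number of bids $(l,r)$ with $C_{il}<r$.*

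**Proof.** (a) In one trial, retain each token independently with probability $1/K$, and make a forward pass on the depots that have a retained token. Each customer records a retained token of the depot returned to it, if any.

Suppose that a customer has recorded $k<K$ cheapest tokens, and fix a cheapest token among the others, assuming that it has finite cost. A trial retains this token and none of those $k$ with probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$. The record then contains $k+1$ cheapest tokens, however ties are broken. By a union bound, $K\lceil eK\ln(nK/\beta)\rceil$ trials suffice for all customers with probability at least $1-\beta$.

(b) Retain each bid independently with probability $1/K$. In a backward pass, each customer submits its largest retained bid, or zero if it has none. Each depot records the bid of the customer returned to it. If depot $i$ has recorded $k<\min\{N_i,K\}$ distinct bids, it records a new one with probability at least $1/(eK)$, by the same argument. $\square$

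**Proposition 6.** *Given $p\ge0$, the following tasks can be done cheaply.*

- (a) *Draw a random vector $h\in[0,K]^D$ such that, for every $i$,*
$$(1-\delta)\min\{G_i(p)/f_i,\,16\}\ \le\ \mathbb Eh_i\ \le\ G_i(p)/f_i. \tag{5}$$
- (b) *Label each depot heavy or light, so that heavy depots have $G_i(p)\ge8f_i$ and light depots have $G_i(p)\le16f_i$.*

**Proof.** (a) Group the depots by the power of two $F$ with $F\le f_i<2F$. There are $O(\log(n/\delta))$ groups, which we treat separately. Independently for each customer $l$, take as bids the points of a Poisson process of rate $1/F$ on $[0,p_l]$. Then $N_i$ is Poisson with mean $G_i(p)/F$.

Only the $K$ largest bids of each customer affect $\min\{N_i,K\}$, and we generate these directly by exponential spacings. Apply Proposition 5(b) and set $h_i=(F/f_i)\min\{N_i,K\}$.

The upper bound in (5) follows from Proposition 4(a). If $G_i(p)\le16f_i$, the mean of $N_i$ is at most 32, and the lower bound follows from Proposition 4(a,b). It extends to larger values because $\mathbb E\min\{N_i,K\}$ increases with the mean.

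(b) Average independent draws of $h_i$, and label $i$ heavy if the average exceeds 12. The expectation is at most 8 when $G_i(p)<8f_i$, and at least 15 when $G_i(p)>16f_i$. By Hoeffding's inequality, $O(K^2\log(n/\delta))$ draws suffice. $\square$

In the next two sections, we analyze an ideal execution, in which every erroneous list, count or label is replaced by a correct one. Errors are accounted for in Section 7.

## 4. Price reduction

The estimate (5) is nearly unbiased when $G_i(p)\le16f_i$. The following procedure lowers arbitrary prices $u\ge0$ into this range by opening a set of depots $O$.

Let $\sigma=\lceil\log_2n\rceil$, and start with $O=\emptyset$, $A=D$ and $q=u$. For $s=0,\dots,\sigma$:

1. Label the depots at prices $q$ by Proposition 6(b), and remove the light depots from $A$.
2. Add each depot of $A$ to $O$, independently, with probability $2^{s-\sigma}$.
3. Set $q_l=\min\{u_l,C_l(O)\}$ for every $l$, by a forward pass.

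The procedure uses $\tilde O(1)$ passes. In expectation, the opened depots cost at most half of the total price reduction.

**Proposition 7.** *On termination, $G_i(q)\le16f_i$ for every $i$, and*

$$2\,\mathbb E\sum_{i\in O}f_i\ \le\ \mathbb E\sum_l(u_l-q_l). \tag{6}$$

**Proof.** A depot removed from $A$ satisfies the first claim at that time, and prices never increase. Any other depot belongs to $O$ after the last step, so it has $G_i(q)=0$.

Let $q^s$ be the prices at the start of step $s$, with $q^{\sigma+1}=q$, and let $A_s$ be the set sampled in that step. Fix a customer $l$ and a number $r\in[0,u_l)$. Define

$$I_s=\mathbf 1[q_l^s>r],\qquad \mu_s=2^{s-\sigma}\,|\{i\in A_s:C_{il}\le r\}|.$$

Then $\mu_0\le1$ and $\mu_s\le2\mu_{s-1}$. Conditional on the history before the sampling in step $s$, the expectation of $I_{s+1}$ is at most $I_se^{-\mu_s}$.

Since $\min\{\mu,1\}\le2(1-e^{-\mu})$, we obtain

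$$\mathbb E[I_s\min\{\mu_s,1\}]\le2\,\mathbb E[I_s-I_{s+1}].$$

The remainder $(\mu_s-1)^+$ is zero for $s=0$. For $s\ge1$, the inequality $\mu e^{-\mu}\le1-e^{-\mu}$ gives

$$\mathbb E[I_s(\mu_s-1)^+]\le2\,\mathbb E[I_s\mu_{s-1}]\le2\,\mathbb E[I_{s-1}\mu_{s-1}e^{-\mu_{s-1}}]\le2\,\mathbb E[I_{s-1}-I_s].$$

Both bounds telescope, so

$$\mathbb E\sum_{s=0}^{\sigma}I_s\mu_s\le4\Pr(q_l\le r).$$

Integrating over $r\in[0,u_l)$ and summing over $l$ yields

$$\mathbb E\sum_{s=0}^\sigma2^{s-\sigma}\sum_{i\in A_s}G_i(q^s)\le4\,\mathbb E\sum_l(u_l-q_l).$$

Every depot in $A_s$ has $G_i(q^s)\ge8f_i$. The left-hand side is therefore at least $8\,\mathbb E\sum_{i\in O}f_i$. $\square$

## 5. Primal–dual algorithm

The algorithm maintains a weight $u_l$ for each customer and a rate $y_i$ for each depot. Initially, $u_l=1/n$ and $y_i=1/(nf_i)$. It creates tokens, which customers then use. A token can be shared by any number of customers. Each iteration $t=1,\dots,T$ has four steps.

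1. Apply price reduction to $u$, obtaining $O$ and $q$. Create two tokens at each depot of $O$. Every customer with $q_l<u_l$ uses both tokens of a depot $i\in O$ with $C_{il}=q_l$.
2. Draw independent Poisson variables $\xi_i$ with means $y_i$, and create $\min\{\xi_i,K\}$ further tokens at depot $i$. By Proposition 5(a), find the $K$ cheapest of these tokens for each customer $l$. Let their costs be $c_{l1}\le\dots\le c_{lK}$, padded with $\infty$. The customer uses those with $c_{lk}<q_l$.
3. Set $p_l=\min\{q_l,c_{lK}\}$, and draw $h$ at prices $p$ by Proposition 6(a).
4. Let $\nu_l\le K+2$ be the number of tokens used by $l$ in this iteration. Update
$$u_l\leftarrow u_l\big(1+\eta(1-\nu_l)\big),\qquad y_i\leftarrow y_i\big(1+\eta(h_i-1)\big).$$

All update factors lie in $[1-\delta,1+\delta]$. An iteration takes $\tilde O(1)$ passes and $\tilde O(n)$ further operations. We attach the index $t$ to its quantities when needed. Since $p\le q$, Proposition 7 and (3) imply

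$$G_i(p^t)\le16f_i\quad\forall i,\qquad \sum_lp_l^t\le16Z. \tag{7}$$

Let $\Gamma_t$ be the cost of iteration $t$, where creating a token at $i$ costs $f_i$ and its use by $l$ costs $C_{il}$. Let $\Phi_t$ be the value of

$$\sum_lu_l+\sum_if_iy_i$$

at the start of iteration $t$, and let $\Phi_{T+1}$ be its final value. Note that $\Phi_1\le1$. The central inequality compares the cost with the capped prices $p$, which can be far smaller than the weights $u$.

**Proposition 8.** *For every $t$,*

$$\mathbb E\Big[\Gamma_t+\frac{\Phi_{t+1}-\Phi_t}{\eta}\Big]\le(1+\delta)\,\mathbb E\sum_lp_l^t .$$

**Proof.** Condition on the history before the iteration. Let $g_l$ be the sum of $u_l-C_{il}$ over the tokens used by $l$. The tokens of Step 2 have expected fixed cost at most $\sum_if_iy_i$. By the update rule and the upper bound in (5), the left-hand side is at most

$$2\,\mathbb E\sum_{i\in O}f_i+\sum_lu_l-\mathbb E\sum_lg_l+\mathbb E\sum_iy_iG_i(p). \tag{8}$$

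Steps 1 and 2 give

$$g_l\ge2(u_l-q_l)+\sum_{k=1}^K(q_l-c_{lk})^+. \tag{9}$$

Fix $l$ and condition also on Step 1. The variable $N(r)=\sum_{i:C_{il}\le r}\xi_i$ is Poisson with mean $\mu(r)=\sum_{i:C_{il}\le r}y_i$. Since $r<c_{lK}$ exactly when $N(r)<K$, we have

$$\begin{aligned}
\sum_k(q_l-c_{lk})^+&=\int_0^{q_l}\min\{N(r),K\}\,dr,\\
p_l&=\int_0^{q_l}\mathbf 1[N(r)<K]\,dr,\\
\sum_iy_i(p_l-C_{il})^+&=\int_0^{q_l}\mu(r)\,\mathbf 1[N(r)<K]\,dr.
\end{aligned}$$

Integrating Proposition 4(c) over $[0,q_l]$ therefore gives

$$\mathbb E\sum_k(q_l-c_{lk})^+\ge\mathbb E\sum_iy_i(p_l-C_{il})^++q_l-(1+\delta)\,\mathbb Ep_l .$$

Sum over $l$, average over Step 1 and use (9):

$$\mathbb E\sum_lg_l\ge\mathbb E\sum_l(u_l-q_l)+\sum_lu_l+\mathbb E\sum_iy_iG_i(p)-(1+\delta)\,\mathbb E\sum_lp_l .$$

Substituting in (8) and applying (6) proves the claim. $\square$

The output is obtained by averaging. Let $\tau_i$ be the total number of tokens created at $i$, and let $\tau_{il}$ be the number of them used by $l$. If $\sum_t\nu_l^t<(1-3\delta)T$ for some $l$, the run is discarded. Otherwise, it returns

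$$X_{il}=\frac{\tau_{il}}{\sum_t\nu_l^t},\qquad Y_i=\min\Big\{1,\frac{\tau_i}{(1-3\delta)T}\Big\},\qquad \bar p=\frac{\sum_tp^t}{(1+6\delta)T}.$$

For every run, discarded or not, define

$$Z^U=\frac{\sum_t\Gamma_t}{(1-3\delta)T},\qquad Z^L=\frac{\sum_t\sum_lp_l^t}{(1+6\delta)T}.$$

A returned solution $(X,Y)$ is feasible for (2), because $\tau_{il}\le\tau_i$, and it costs at most $Z^U$. Let $\mathcal E$ be the event that the run is not discarded and $\bar p$ is feasible for (3). On this event, $Z^L\le Z\le Z^U$.

**Proposition 9.** $\Pr(\mathcal E)\ge1-2\gamma$.

**Proof.** Proposition 8 and (7) give $\mathbb E\Phi_{T+1}\le1+17\eta Tn\le18\eta Tn$. Also, $\eta T\le2\ln(1/\gamma)/\eta$. By Markov's inequality, with probability at least $1-\gamma$,

$$n\Phi_{T+1}\le36\cdot n\cdot n\cdot(K+2)\cdot\ln(1/\gamma)\cdot\delta^{-1}\cdot\gamma^{-1}\le\gamma^{-7},$$

since each of the seven factors is at most $1/\gamma$. As $\delta\eta T\ge(K+2)\ln(1/\gamma)$, we then have $\ln(n\Phi_{T+1})\le\delta\eta T$.

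Each of the quantities $u_l$ and $f_iy_i$ starts at $1/n$ and ends at most at $\Phi_{T+1}$. The logarithms of its update factors thus sum to at most $\delta\eta T$. Using $\ln(1+x)\ge x-\delta|x|$ for $|x|\le\delta$, we get

$$\sum_t\big[(1-\delta)-(1+\delta)\nu_l^t\big]\le\delta T,\qquad \sum_t\big[(1-\delta)h_i^t-(1+\delta)\big]\le\delta T .$$

The first inequality implies $\sum_t\nu_l^t\ge(1-3\delta)T$, so the run is not discarded. The second gives

$$\sum_th_i^t\le\frac{1+2\delta}{1-\delta}\,T. \tag{10}$$

By (5) and (7), the expectation of $h_i^t$, conditional on the history before it is drawn, is at least $(1-\delta)G_i(p^t)/f_i$. Since $h_i^t\in[0,K]$, the Azuma–Hoeffding inequality gives

$$(1-\delta)\sum_tG_i(p^t)/f_i\le\sum_th_i^t+\delta T\qquad\forall i, \tag{11}$$

except with probability at most $n\exp(-2\delta^2T/K^2)\le n\gamma^2\le\gamma$. Together, (10) and (11) yield

$$\frac1T\sum_tG_i(p^t)\le\frac{1+3\delta-\delta^2}{(1-\delta)^2}\,f_i\le(1+6\delta)f_i .$$

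Convexity and $G_i(0)=0$ now give $G_i(\bar p)\le f_i$. $\square$

**Proposition 10.** *With probability at least $2/3-2\gamma$, the event $\mathcal E$ occurs and $Z^U-Z^L\le42\delta Z$.*

**Proof.** Sum Proposition 8 over $t$ and divide by $T$. Since $\Phi_{T+1}\ge0$ and $\Phi_1/(\eta T)\le\delta\le\delta Z$, we obtain

$$(1-3\delta)\,\mathbb EZ^U\le\delta Z+(1+\delta)(1+6\delta)\,\mathbb EZ^L\le\delta Z+(1+8\delta)\,\mathbb EZ^L .$$

Let $w=\mathbb E[Z^L\mathbf 1_{\mathcal E}]\le Z$. By (7) and Proposition 9, $\mathbb EZ^L\le w+32\gamma Z$. As $32\gamma(1+8\delta)\le\delta$ and $Z^U\ge0$, it follows that

$$(1-3\delta)\,\mathbb E[(Z^U-Z^L)\mathbf 1_{\mathcal E}]\le2\delta Z+11\delta w\le13\delta Z .$$

The nonnegative variable $(Z^U-Z^L)\mathbf 1_{\mathcal E}$ thus has expectation at most $14\delta Z$. It exceeds $42\delta Z$ with probability at most $1/3$. $\square$

## 6. Lower bounds

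A *pass algorithm* knows $D$, $L$ and the fixed costs, and accesses $C$ only through passes. It must be correct for every valid choice of their answers. Its other computations are unrestricted.

The next two proofs use instances with $N$ customers and depots $0,1,\dots,N$. Depot 0 has $f_0=0$ and $C_{0l}=1$ for all $l$, so $Z\le N$. All other entries of $C$ belong to $\{0,\infty\}$. Such an instance is a two-echelon network with one satellite per depot. If each row $i\ge1$ has at most $f_i$ zeros, then $p\equiv1$ is dual feasible and $Z=N$.

We answer each pass by $N$ *scans*, each of which reads entries in index order until it meets a zero. A forward pass scans, for each customer, the depots of $O\setminus\{0\}$. A backward pass scans, for each depot $i\ge1$, the customers with positive bids. The entries read and the known row 0 determine a valid answer.

The first proof shows that scans reveal few entries. It then applies the standard argument for detecting one biased coin among many, as used for instance in [16].

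**Proposition 11.** *Let $\varepsilon$ be sufficiently small and $N\ge\varepsilon^{-3}$. Suppose that a randomized pass algorithm makes at most $J$ passes and, on each of these instances, estimates $Z$ within $\varepsilon Z$ with probability at least $2/3$. Then $J\ge1/(96\varepsilon)^2$.*

**Proof.** Let $\beta=12\varepsilon$ and $f_i=(1+\beta)N/2$ for $i\ge1$. Under distribution $\mathcal P_0$, the entries of rows $1,\dots,N$ are independently zero with probability $1/2$. Distribution $\mathcal P_i$ differs only in row $i$, where this probability is $1/2+\beta$.

Under $\mathcal P_0$, Hoeffding's inequality shows that $Z=N$, except with probability at most $Ne^{-\beta^2N/2}$. Under $\mathcal P_i$, row $i$ has at least $(1/2+3\beta/4)N$ zeros, except with probability at most $e^{-\beta^2N/8}$. Opening depots 0 and $i$ then gives $Z\le(1-\beta/4)N=(1-3\varepsilon)N$.

Both exceptional probabilities tend to zero with $\varepsilon$, because $\beta^2N\ge144N^{1/3}$. Moreover, $(1+\varepsilon)(1-3\varepsilon)<1-\varepsilon$. For every $i$, the outputs under $\mathcal P_0$ and $\mathcal P_i$ therefore have total variation distance at least $1/4$.

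Under $\mathcal P_0$, each newly read entry ends its scan with probability $1/2$, independently of the past. A scan thus reads at most two new entries in expectation, and the whole execution reads at most $2NJ$. Choose a row $i\ge1$ in which the expected number of entries read is at most $2J$.

Consider the transcript formed by the algorithm's random choices and the entries read. By the chain rule, the Kullback–Leibler divergence of its law under $\mathcal P_0$ from its law under $\mathcal P_i$ is at most

$$2J\cdot\Big(-\frac12\ln(1-4\beta^2)\Big)\le8\beta^2J .$$

Pinsker's inequality gives $1/4\le2\beta\sqrt J$, as required. $\square$

Without randomization, even a constant-factor estimate takes linearly many passes.

**Proposition 12.** *For integers $1\le k<N$, a deterministic pass algorithm needs at least $k$ passes to distinguish $Z=N$ from $Z\le k$ on these instances.*

**Proof.** Let $f_i=k$ for $i\ge1$. When an entry is first read, set it to zero if its row has fewer than $k$ zeros so far, and to $\infty$ otherwise. A pass creates at most $N$ zeros. After fewer than $k$ passes, some row therefore has fewer than $k$ zeros, and none of its entries has been set to $\infty$.

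Setting all unread entries to $\infty$ gives $Z=N$. Completing that row with zeros instead gives $Z\le k$. Both instances agree with all the answers. $\square$

The last lower bound places no restriction on how the network is accessed. We use the following result of Williams [17]. Under SETH, for every $\alpha>0$ there is a constant $c$ such that no $O(N^{2-\alpha})$-time algorithm decides whether two sets $\mathcal A,\mathcal B$ of $N$ binary vectors of dimension $\lceil c\log N\rceil$ contain orthogonal vectors $a\in\mathcal A$ and $b\in\mathcal B$. For randomized algorithms, SETH is understood in its randomized form.

**Proposition 13.** *Under SETH, there is no $\alpha>0$ for which $Z$ can be computed in time $O(m^{2-\alpha})$, or estimated within $\varepsilon Z$ in time $O(m^{2-\alpha}\operatorname{polylog}(1/\varepsilon))$. This holds for two-echelon networks with unit fixed costs and zero arc costs.*

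**Proof.** Create two depots for each vector of $\mathcal A$, one satellite for each coordinate, and one customer for each vector of $\mathcal B$. Connect each depot and each customer to the coordinates where its vector equals 1. A depot fails to reach a customer exactly when their vectors are orthogonal. If some customer is unreachable, an orthogonal pair is found in linear time, so assume otherwise.

Give the $M=2N$ depots distinct binary labels of length $\lceil\log_2M\rceil$. Add one satellite for each position and bit value, connected to the depots having that bit. For each depot $i$, add a customer connected to the satellites that disagree with the label of $i$. This customer is reached by every depot except $i$. The network has size $m=O(N\log N)$.

Let $s=\sum_iY_i$ be the cost of a feasible solution. The added customers force $Y_i\le s-1$ for every $i$. Summing gives $s\ge M/(M-1)$. If there is no orthogonal pair, $Y_i=1/(M-1)$ attains this value.

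If there is an orthogonal pair, some customer is missed by both copies $i,i'$ of a vector, so $Y_i+Y_{i'}\le s-1$. Adding the inequalities for the other $M-2$ depots gives $s\ge(M-1)/(M-2)$. The ratio of the two values exceeds $1+M^{-2}$, so accuracy $\varepsilon=1/(3M^2)$ distinguishes them. $\square$

## 7. Summary of complexity bounds

We now combine the preceding results.

**Proposition 14.** *Consider an SPLP with nonnegative costs in which every customer can be served, and let $0<\varepsilon\le1$.*

1. *A randomized algorithm finds, with probability at least $1-1/n$, feasible solutions to (2) and (3) with gap at most $\varepsilon Z$. It uses $\tilde O(\varepsilon^{-2})$ passes and $\tilde O(n/\varepsilon^2)$ further operations. For the network costs (1), its running time is $\tilde O(m/\varepsilon^2)$.*
2. *For sufficiently small $\varepsilon$, there are instances with $n=O(\varepsilon^{-3})$ on which randomized pass algorithms need $\Omega(\varepsilon^{-2})$ passes to estimate $Z$ within $\varepsilon Z$. Deterministic pass algorithms need $\Omega(n)$ passes, already for $\varepsilon=1/4$.*
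3. *Under SETH, the exact value of $Z$ cannot be computed in time $O(m^{2-\alpha})$ for any $\alpha>0$, even with two echelons.*

**Proof.** Normalize the instance by Proposition 3. A run of the algorithm makes $\tilde O(\delta^{-2})$ calls to the subroutines of Section 3. Choose their error probabilities so that the total is at most $\gamma$. The actual and ideal executions then coincide with probability at least $1-\gamma$.

By Propositions 9 and 10, an actual run is error-free and returns a feasible pair with probability at least $1-3\gamma$. With probability at least $2/3-3\gamma\ge1/2$, it also has $Z^U-Z^L\le42\delta Z'$, where $Z'$ is the normalized bound.

Make $R=\lceil\log_2(2n)\rceil$ independent runs, and keep the returned pair with the smallest $Z^U-Z^L$. The probability of failure is at most $3\gamma R+2^{-R}\le1/n$. Proposition 3 converts this pair to the original instance, and Proposition 2 gives the running time. This proves the first statement.

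The second statement follows from Proposition 11 with $N=\lceil\varepsilon^{-3}\rceil$ and Proposition 12 with $k=\lfloor N/2\rfloor$. The third is contained in Proposition 13. $\square$

For the problem of [1], the dual solution provides, with high probability, a valid lower bound of at least $(1-\varepsilon)Z(LP(M_{\rm splp}))$. For fixed $\varepsilon$, it is found in time nearly linear in the size of the arc-based model.

## 8. Conclusion

The strongest LP bound of Gendron and Semet can be approximated without building the reformulation that defines it. Up to logarithmic factors, $\varepsilon^{-2}$ shortest-path passes suffice with randomization, and no algorithm restricted to such passes can use fewer. These results are asymptotic. We have neither optimized the logarithmic factors nor run experiments, and on networks of the size tested in [1] the explicit LP is already easy.

Two questions remain open. Proposition 11 concerns pass algorithms only, so a method that uses the network in other ways might achieve $\tilde O(m/\varepsilon)$ time. Also, fixed costs at the satellites prevent a solution from being evaluated by shortest paths from the depots alone. It would be interesting to know whether the path-based bound for that problem can still be approximated in time nearly linear in the number of arcs.
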